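# Spectral embedding of weighted graphs with infinite-variance edge weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The central limit theorem of Gallagher, Jones, Bertiger, Priebe and Rubin-Delanchy for the spectral embedding of a weighted graph requires exponential-type tails. We extend it to power-law weights of every tail index $\alpha>1$, which is the whole range in which the model is defined. With bounded variances the Gaussian limit is unchanged. For $1<\alpha<2$ the leading eigenvectors fail, but other eigenvectors of the same matrix, selected and normalized without knowledge of $\alpha$, estimate the latent positions with $\alpha$-stable errors of order $n^{1/\alpha-1}$. This holds even for $\alpha<3/2$, where every eigenvector can be asymptotically orthogonal to the signal.

## 1 Introduction

Traffic volumes, payments and message counts produce networks in which a few edges outweigh the rest by many orders of magnitude. Such networks are often explored by spectral embedding, which represents each node by its entries in a few eigenvectors of the weighted adjacency matrix. Statistical use of these points calls for a description of their errors.

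For binary graphs, Rubin-Delanchy et al. (2022) give such a description under the generalized random dot product graph. Gallagher et al. (2019) extend it to weighted graphs. Assuming tails of stretched-exponential type, they bound the largest error by $n^{-1/2}$ times a power of $\log n$ exceeding $3/2$, and they prove that the error at each node is asymptotically Gaussian. The closest later work is Marenco et al. (2026), which embeds higher moments of the weights and also assumes sub-Weibull tails. The entrywise theory of Abbe et al. (2020) and Xie (2021), and the extreme value theory of Chang and Cape (2025), concern signals that dominate the noise in spectral norm. Cape, Yu and Liao (2024) allow heavy tails by passing to ranks, which changes both the matrix and the positions being estimated.

When the weights have tail index $\alpha<2$, the signal no longer dominates. Its eigenvalues have order $n$, while single edges create eigenvalues of order $n^{2/\alpha}$ (Soshnikov, 2004; Auffinger et al., 2009). Diaconu (2022) studies signals of that larger order. Bordenave and Guionnet (2013) and Aggarwal et al. (2021) study eigenvectors in the bulk of a heavy-tailed matrix. We know of no earlier limit theorem for spectral estimates of latent positions in this regime.

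We prove one for all $1<\alpha<2$. Among the many eigenvectors with eigenvalues of order $n$, some follow the signal on almost all nodes. The few remaining nodes may carry nearly all of the Euclidean norm, so we control these eigenvectors in $\ell^1$.

The proof borrows from the theory of random Schrödinger operators. It uses the fractional moments of Aizenman and Molchanov (1993), the spectral averaging of Simon and Wolff (1986), and the passage from resolvents to eigenvectors of Aizenman (1994). Edge weights do not act monotonically on the spectrum. Elgart et al. (2014) treat non-monotone randomness using small fractional moments. We need exponents close to one, and obtain them by averaging over a common scale of the weights, a device used for Wegner estimates by Hislop and Klopp (2002). Eigenvectors that are extended in $\ell^1$ but not in $\ell^2$ were found by Aizenman, Shamis and Warzel (2015) for a diagonal matrix plus a rank-one term.

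Section 2 summarizes the results and Section 3 illustrates them. Section 4 gives the model and the theorems. Section 5 considers transformations of the weights, and Section 6 records the limits of the results. The Appendix contains the proofs.

## 2 Executive summary

Suppose that $A$ is a symmetric $n\times n$ matrix of weights whose mean has rank $d$, and that the weights have a power-law tail of index $\alpha$.

- If $\alpha>2$, the usual embedding has Gaussian errors of order $n^{-1/2}$. This part follows from standard perturbation arguments.
- If $1<\alpha<2$, choose $d$ eigenvectors with large eigenvalues and little $\ell^1$ mass in their extreme entries. Normalize them with those entries clipped. The errors are then $\alpha$-stable, of order $n^{1/\alpha-1}$. This is the main result.
- Both changes are needed. The usual selection fails for $\alpha<2$. For $\alpha<3/2$, the usual normalization fails whichever eigenvectors are selected.

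## 3 Applications

### 3.1 Pairwise p-value data

Let the nodes be anomalous or normal. Suppose that p-values between two anomalous nodes are $\mathrm{Beta}(a,1)$ and that all others are uniform. To emphasize small p-values, embed $A_{ij}=p_{ij}^{-1/3}$.

For $1/3<a<2/3$, the anomalous block has tail index $\alpha=3a$ and infinite variance. By Corollary 1, the errors of anomalous nodes have a $3a$-stable limit supported on a line. If also $a>1/2$, Theorem 2(iii) shows that normal nodes keep their Gaussian limit at rate $n^{-1/2}$.

### 3.2 Count data

Consider a block model for counts in which every block gives the value $t$ a probability asymptotic to a positive multiple of $t^{-9/4}$. Add an independent uniform variable on $(-1/2,1/2)$ to each positive count. This preserves the means and the tail constants, and gives the tails a density.

Here $\alpha=5/4$. By Theorem 3, every unit eigenvector is asymptotically orthogonal to the signal. By Corollary 1, a suitable choice of $d$ eigenvectors still recovers the latent positions, with stable errors of order $n^{-1/5}$.

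## 4 Weighted generalized random dot product graph

Let $J=\mathrm{diag}(I_p,-I_q)$, $d=p+q$ and $\mathbb O(p,q)=\{Q:QJQ^\top=J\}$.

**Definition 1 (Gallagher et al., 2019).** Let $F$ be a distribution on a space $\mathcal Z$, and let $\phi:\mathcal Z\to\mathbb R^d$. Let $H(z,z')=H(z',z)$ be distributions on $\mathbb R$ with means $\phi(z)^\top J\phi(z')$. Draw $Z_1,\dots,Z_n$ independently from $F$. Given these, draw $A_{ij}=A_{ji}\sim H(Z_i,Z_j)$ independently for $i<j$, and set $A_{ii}=0$.

The latent positions $X_i=\phi(Z_i)$ form the rows of $X$. Put $P=XJX^\top$ and $\Delta=\mathbb E\,\phi(Z)\phi(Z)^\top$, where $Z\sim F$. Write $\sigma^2(z,z')\le\infty$ for the variance of $H(z,z')$.

The usual embedding $X_A$ has columns $|\mu|^{1/2}v$, where $(\mu,v)$ runs over the $d$ eigenpairs of $A$ with largest $|\mu|$ and $\|v\|=1$.

For a vector $v\ne0$, let $\bar v$ be $v$ with its entries clipped at $\pm\|v\|_1(\log n)/n$. Define its *spikiness* by
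$$\kappa(v)=\|v-\bar v\|_1/\|v\|_1 .$$

**Definition 2 (Screened spectral embedding).**

1. From an orthonormal eigenbasis of $A$, list the vectors with $|\mu|\ge n/\log n$ by increasing $\kappa$. Break ties by decreasing $|\mu|$. Resolve any remaining freedom, including the choice of basis, uniformly at random.
2. Rescale each vector so that $\|\bar v\|=1$. Go down the list, keeping $v$ if $\bar v$ has distance at least $1/(2\sqrt d)$ from the span of the clipped vectors already kept. Stop when $d$ are kept.
3. Let $V$, $\bar V$ and the diagonal matrix $\Lambda$ hold the kept vectors, their clipped versions and their eigenvalues, in decreasing order of eigenvalue. Set
$$\hat X=V(\bar V^\top\bar V)^{-1/2}|\Lambda|^{1/2}.$$

If fewer than $d$ vectors are kept, set $\hat X=0$.

The matrix $A$ is never modified. Up to a $d\times d$ linear map, $\hat X$ consists of $d$ exact, unclipped eigenvectors of $A$.

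### 4.1 Asymptotics

**Assumption 1.** The matrix $\Delta$ is invertible, the means $\phi(z)^\top J\phi(z')$ are bounded, and one of the following holds.

- **(V)** The variances $\sigma^2(z,z')$ are bounded.
- **(T$_\alpha$)** For some $1<\alpha<2$ and constants $C,t_0$, every $H(z,z')$ has a density on $\{|t|\ge t_0\}$ that is at most $C|t|^{-1-\alpha}$.

The first two conditions are those of Gallagher et al. They make $\phi$ bounded, since its range contains a basis of $\mathbb R^d$. The tail condition of Gallagher et al. bounds all moments uniformly, so it implies (V).

We write w.h.p. for "with probability tending to one", and $\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a row.

**Theorem 1 (Row-wise error).** *Under Assumption 1 there are random $Q_n\in\mathbb O(p,q)$ with the following properties.*

*(i) Under (V), $\hat X=X_A$ w.h.p., up to the choice and order of eigenvectors. If the weights have uniformly bounded absolute moments of some order $r\in(2,4]$, then*
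$$\|\hat XQ_n-X\|_{2\to\infty}=O_{\mathbb P}\Big(\sqrt{(\log n)/n}+n^{2/r-1}\Big).$$

*(ii) Under (T$_\alpha$), for every $\varepsilon>0$,*
$$\hat XQ_n-X=(A-P)X(X^\top X)^{-1}J+R,\qquad \sum_{i=1}^n\|R_i\|=O_{\mathbb P}(n^{2-\alpha+\varepsilon}).$$
*For each fixed $t>0$, the number of rows of $\hat XQ_n-X$ with norm above $t$ is also $O_{\mathbb P}(n^{2-\alpha+\varepsilon})$.*

Let $D_i=(\hat XQ_n-X)_i^\top$ be the error at node $i$. Define
$$\Sigma(z)=J\Delta^{-1}\,\mathbb E\{\sigma^2(z,Z)\phi(Z)\phi(Z)^\top\}\,\Delta^{-1}J,\qquad
\psi(a)=\int_0^\infty(e^{\mathrm iat}-1-\mathrm iat)\,\alpha t^{-1-\alpha}\,dt .$$

**Theorem 2 (Central limit theorem).** *Let Assumption 1 hold, and let $\mathcal A\subset\mathcal Z$ be measurable with $F(\mathcal A)>0$.*

*(i) Under (V), for every $z$, the law of $n^{1/2}D_i$ given $Z_i=z$ converges to $\mathcal N(0,\Sigma(z))$.*

*(ii) Under (T$_\alpha$), suppose that $t^\alpha\,\mathbb P(\pm A_{12}>t\mid Z_1=z,Z_2=z')\to c_\pm(z,z')$ for all $z,z'$. Let $\xi_z$ be the stable vector with*
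$$\log\mathbb E\,e^{\mathrm iu^\top\xi_z}=\mathbb E\big\{c_+(z,Z)\,\psi(u^\top\phi(Z))+c_-(z,Z)\,\psi(-u^\top\phi(Z))\big\}.$$
*Then the law of $n^{1-1/\alpha}D_i$ given $Z_i\in\mathcal A$ converges to the mixture of the laws of $J\Delta^{-1}\xi_z$ over $z\sim F(\cdot\mid\mathcal A)$.*

*(iii) Under (T$_\alpha$) with $\alpha>3/2$, suppose that $\mathbb E\,\sigma^2(z,Z)<\infty$ for $z\in\mathcal A$. Then the law of $n^{1/2}D_i$ given $Z_i\in\mathcal A$ converges to the corresponding mixture of the laws $\mathcal N(0,\Sigma(z))$.*

Part (i) contains Theorem 2 of Gallagher et al. In a weighted stochastic block model, $\mathcal Z$ is a finite set of communities with probabilities $\pi_k>0$. Taking $\mathcal A=\{k\}$ in part (ii) gives the following.

**Corollary 1 (Weighted stochastic block model).** *Suppose that the hypotheses of Theorem 2(ii) hold, with $c_+(k,\ell)=c_{k\ell}$ and $c_-=0$. Given $Z_i=k$,*
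$$n^{1-1/\alpha}D_i\ \Rightarrow\ J\Delta^{-1}\sum_\ell(\pi_\ell c_{k\ell})^{1/\alpha}\,\zeta_\ell\,\phi(\ell),$$
*where the $\zeta_\ell$ are independent with characteristic function $e^{\psi}$.*

### 4.2 Failure of the usual embedding

Say that an embedding *collapses* if, after $o_{\mathbb P}(n)$ rows are deleted, its squared Frobenius norm is $o_{\mathbb P}(n)$. No realignment in $\mathbb O(p,q)$ can make such an embedding consistent on all but $o_{\mathbb P}(n)$ nodes. Indeed, realignment preserves the determinant of the empirical second moment matrix, which would have to tend both to zero and to $\det\Delta$.

**Theorem 3 (Vanishing overlap).** *Let Assumption 1 hold with (T$_\alpha$). Suppose that the weights are non-negative, with densities at least $ct^{-1-\alpha}$ on $t\ge t_0$ for some $c>0$.*

*(i) The embedding $X_A$ collapses.*

*(ii) If $\alpha<3/2$, then $\max_v\|X^\top v\|=o_{\mathbb P}(\sqrt n)$, the maximum being over all unit eigenvectors of $A$. Every embedding with $d$ columns of the form $|\mu|^{1/2}v$ collapses.*

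## 5 Edge weight representation

Gallagher et al. recommend tempering large weights, for instance by a fractional power. A fractional power of a power law is again a power law, so it never meets their tail condition. The theorems above cover this case.

Take a non-negative block model whose densities are asymptotic to positive multiples of $t^{-1-\alpha_0}$. The weights $A_{ij}^\gamma$ follow a block model of tail index $\alpha_0/\gamma$, with its own latent positions.

| Power | Embedding | Error at a node |
|---|---|---|
| $0<\gamma<\alpha_0/2$ | usual or screened | Gaussian, of order $n^{-1/2}$ |
| $\alpha_0/2<\gamma<\alpha_0$ | screened | stable, of order $n^{\gamma/\alpha_0-1}$ |

For $\gamma\ge\alpha_0$ the means are infinite and the latent positions are undefined. The Gaussian limits on which size-adjusted Chernoff information rests are thus available throughout the first row. In the second row, tempering improves the rate of convergence itself.

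## 6 Conclusion

The eigenvectors of an untransformed weighted adjacency matrix obey a node-wise limit theorem down to the point where the mean ceases to exist. This requires neither a spectral gap nor any Euclidean overlap with the signal.

All bounds here hold in probability. The heavy-tailed results need a density in the tails, so counts must be smoothed as in Section 3.2. They condition on latent sets of positive probability, which covers communities but not single points of a continuous distribution. We do not determine the limit at finite-variance nodes when $\alpha\le3/2$.

# Appendix

## A Proofs of the error bounds and the central limit theorem

Put $E=A-P$ and $\Delta_n=X^\top X/n$, so that $\Delta_n\to\Delta$. For an eigenpair $(\mu,v)$ of $A$, write $w=JX^\top v$. Then
$$(\mu-E)v=Xw.\tag{1}$$
For a matrix $M$, $\|M\|$ is the spectral norm, $|M|$ the entrywise absolute value, $\|M\|_1$ the sum of the entries of $|M|$, and $\|M\|_{1\to1}$ the largest column sum of $|M|$. The constants $c,C>0$ may change from line to line.

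We may assume that $\Delta$ is diagonal. To see this, write $\Delta^{1/2}J\Delta^{1/2}=O\Theta O^\top$, with $O$ orthogonal and $\Theta$ diagonal with its positive entries first. Then $Q=\Delta^{-1/2}O|\Theta|^{1/2}$ lies in $\mathbb O(p,q)$ and $Q^\top\Delta Q=|\Theta|$. Replacing $X$ by $XQ$ preserves all the statements. From now on, $J\Delta=\Theta=\mathrm{diag}(\theta_1,\dots,\theta_d)$.

We use the following standard results.

- **Bernstein's inequality** (Tropp, 2015, Theorem 1.6.2). For independent centred symmetric $k\times k$ matrices with $\|M_j\|\le L$ and $\|\sum\mathbb EM_j^2\|\le\nu$, we have $\mathbb P(\|\sum M_j\|\ge x)\le2k\exp\{-x^2/(2\nu+2Lx/3)\}$.
- **Boole's identity** (Aizenman and Warzel, 2015, Chapter 8). For symmetric $M$, the set $\{\mu:|x^\top(\mu-M)^{-1}x|>L\}$ has Lebesgue measure $2\|x\|^2/L$. By polarization, for $0<s<1$ and any set $\mathcal M$ of finite measure,
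$$\int_{\mathcal M}|x^\top(\mu-M)^{-1}x'|^s\,d\mu\le C_s|\mathcal M|^{1-s}(\|x\|\|x'\|)^s.\tag{2}$$
- **Rellich's theorem** (Kato, 1976, Chapter II). For symmetric $M_0,M_1$, the eigenvalues and an orthonormal eigenbasis of $M_0+tM_1$ can be chosen analytic in $t\in\mathbb R$.
- **Moment inequalities.** Let $\xi_j$ be independent and centred. For $1\le r\le2$, $\mathbb E|\sum\xi_j|^r\le2\sum\mathbb E|\xi_j|^r$ (von Bahr and Esseen, 1965). For $r\ge2$, the Fuk–Nagaev inequality (Nagaev, 1979) states that
$$\mathbb P\Big(\Big|\sum\xi_j\Big|>x\Big)\le C_rx^{-r}\sum\mathbb E|\xi_j|^r+2\exp\Big(-c_rx^2\Big/\sum\mathbb E\xi_j^2\Big).$$

**Proposition 1.** *Let $K$ be a bounded $d\times d$ matrix with $K^\top JK=\operatorname{sgn}\Lambda+O(\delta)$. Here $\delta\to0$, and $\Lambda$ is diagonal and invertible with decreasing entries. Then*
$$Q_n=(JK^\top JK)^{1/2}K^{-1}$$
*lies in $\mathbb O(p,q)$ for small $\delta$, and $KQ_n=I+O(\delta)$.*

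*Proof.* Sylvester's law of inertia gives $\operatorname{sgn}\Lambda=J$. Thus $M=JK^\top JK=I+O(\delta)$, and $K^{-1}=M^{-1}JK^\top J$ is bounded. The relation $M^\top J=JM$ passes to the power series $M^{1/2}$. Hence $Q_n^\top JQ_n=K^{-\top}JMK^{-1}=J$, and $KQ_n=KM^{1/2}K^{-1}=I+O(\delta)$. ∎

In both cases of Assumption 1 we apply this to
$$K=JX^\top V\Lambda^{-1}(\bar V^\top\bar V)^{-1/2}|\Lambda|^{1/2},\tag{3}$$
and we set $Q_n=I$ when the construction is undefined.

### A.1 Separating the large weights

Sections A.1 to A.3 assume (T$_\alpha$). Given the $Z_i$, the off-diagonal entries of $E$ are centred. Uniformly for large $t$, they satisfy
$$\mathbb P(|E_{ij}|>t)\le C_0t^{-\alpha},\quad \mathbb E|E_{ij}|1_{\{|E_{ij}|>t\}}\le Ct^{1-\alpha},\quad \mathbb EE_{ij}^21_{\{|E_{ij}|\le t\}}\le Ct^{2-\alpha}.\tag{4}$$
We use the following bound several times.

**(N)** Consider a symmetric matrix of order at most $\min(n,t^\alpha)$ with bounded diagonal. Suppose its entries above the diagonal are independent and bounded by $t$, with means $O(t^{1-\alpha})$ and second moments $O(t^{2-\alpha})$. Then its norm is at most $Ct\log n$ w.h.p.

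This follows from Bernstein's inequality, because the mean matrix has norm $O(t)$ and $\nu=O(t^2)$.

Fix $0<\varepsilon<(\alpha-1)/6$ and set
$$T=n^{1-\varepsilon},\qquad m=n^2T^{-\alpha}\le T,\qquad \delta=n^{\varepsilon-1}m\le n^{1-\alpha+3\varepsilon}.$$
We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le b\log^Cn$ w.h.p. Such bounds are uniform over the eigenvectors concerned.

*Mark* every pair with $|E_{ij}|>T$. Mark other pairs by independent randomization, so that given the $Z_i$ each pair is marked with probability exactly $C_0T^{-\alpha}$. Write $E=B+N$, where $B$ holds the marked entries. Let $W$ be the set of nodes in marked pairs and $U$ its complement. The connected components of $W$ under the marked pairs are called *clusters*. The matrix $B$ has one block $B_{\mathcal C}$ for each cluster $\mathcal C$.

Given the $Z_i$ and the marks, the entries above the diagonal are independent, and they have the following properties.

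- Those of $N$ are bounded by $T$. Their absolute first moments are $O(1)$, their means are $O(T^{1-\alpha})=O(m/n)$, and their second moments are $O(T^{2-\alpha})=O(m)$.
- Each marked entry has density at most $CT^\alpha|t|^{-1-\alpha}$ on $\{|t|>T\}$.

Let $\tilde X$ and $Y$ equal $X_U$ and $N_{UU}X_U$ respectively on the rows in $U$, and zero on the rows in $W$.

**Proposition 2.**

*(a) W.h.p., $|W|\le Cm$ and every cluster has at most $C$ nodes.*

*(b) W.h.p., $\|N\|\le CT\log n$, $\|N\|_{1\to1}\le Cn$ and $\max_j\sum_{i\in W}|N_{ij}|\le CT\log n$.*

*(c) We have $\|Y\|_{2\to\infty}\lesssim T$, $\|Y\|_F^2\lesssim n^2m$, $\|X^\top Y\|\lesssim nm$, $\|N_{UU}^2X_U\|_1\lesssim n^2m$ and $\|EX-Y\|_1\lesssim nm$.*

*(d) We have $\|X-\tilde X\|_F=o_{\mathbb P}(\sqrt n)$ and $\|A\tilde X-n\tilde X\Theta\|_F=o_{\mathbb P}(n^{3/2})$.*

*Proof.* The number of marks is binomial with mean of order $m$. The expected number of marked trees on $k$ nodes is $O(n(m/n)^{k-1})$, which tends to zero for large fixed $k$. This proves (a).

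Part (b) and the first bound in (c) follow from (N), the scalar Bernstein inequality and a union bound over the nodes.

Condition on the $Z_i$ and the marks. Let $M=N_{UU}$, and let $x,x'$ be columns of $X_U$. The moment bounds give $\mathbb E(Mx)_i^2\le Cnm$ and $\mathbb E(x^\top Mx')^2\le Cn^2m^2$. Next,
$$(M^2x)_i=\sum_{j\ne i}M_{ij}\sum_{k\ne i}M_{jk}x_k+x_i\sum_{j\ne i}M_{ij}^2+M_{ii}(Mx)_i .$$
In the first term the inner sums are independent of row $i$, and each has second moment $O(nm)$. That term therefore has second moment at most $C(m+m^2/n)n^2m\le Cn^2m^2$. The other two terms have absolute mean $O(nm)$. Markov's inequality now gives the three middle bounds of (c).

For the last bound, $\|EX-Y\|_1\le C\|B\|_1+C|W|\,\|N\|_{1\to1}$, and $\mathbb E\|B\|_1\le CmT$ by (4).

Finally, $B\tilde X=0$, so $A\tilde X=XJX_U^\top X_U+N\tilde X$. With (a) and (b), this gives (d). ∎

Let $\mathcal F$ be generated by the $Z_i$, the marks and $N$. The event in (a) and (b) belongs to $\mathcal F$, and we work on it from now on.

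For a collection $\mathcal D$ of clusters, let $B^{\mathcal D}$ be $B$ with those blocks set to zero. Put $A^{\mathcal D}=P+N+B^{\mathcal D}$.

**Proposition 3.** *For $|\mu|\ge n/\log n$, the matrix $G=(\mu-N_{UU})^{-1}$ satisfies $\|G\|_{1\to1}\lesssim1/|\mu|$. There is also a non-negative symmetric $\mathcal F$-measurable matrix $\Xi$, with row sums $\lesssim T$, with the following property. For every such $\mu$ and every $\mathcal D$, any solution of $(\mu-N-B^{\mathcal D})f=Xw$ satisfies*
$$f_U=G(X_Uw+N_{UW}f_W),\tag{5}$$
$$|((\mu-B^{\mathcal D})f)_j|\lesssim\|w\|+\sum_{l\in W}\Xi_{jl}|f_l|\qquad(j\in W).\tag{6}$$

*Proof.* The Neumann series gives $|G|\le\bar G/|\mu|$ entrywise, where
$$\bar G=\sum_{\ell\ge0}\Big(\frac{\log n}{n}\Big)^\ell|N_{UU}^\ell| .$$
Bound $\|N_{UU}^\ell\|_{1\to1}$ by $(Cn)^\ell$ for $\ell\le1/\varepsilon$, and by $\sqrt n\,\|N\|^\ell$ for larger $\ell$. This shows that the symmetric matrix $\bar G$ has row and column sums $\lesssim1$.

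The rows in $U$ of the equation give (5). Substituting (5) into the rows in $W$ gives (6) with
$$\Xi=|N_{WW}|+\frac{\log n}{n}\,|N_{WU}|\,\bar G\,|N_{UW}| .$$
Proposition 2(b) gives $\|\Xi\|_{1\to1}\lesssim T$. ∎

### A.2 The mass of eigenvectors on marked nodes

Let $\mathcal M=\{\mu:n/\log n\le|\mu|\le n\log n\}$. For $\mu\in\mathcal M$, call a vector $f$ *resonant* on a cluster $\mathcal C$ if
$$\|(\mu-B_{\mathcal C})f_{\mathcal C}\|<\tfrac12|\mu|\,\|f_{\mathcal C}\| .$$

**Proposition 4.** *Condition on $\mathcal F$. Fix a cluster $\mathcal C$, a symmetric matrix $A^0$ and a vector $x$, and average over $B_{\mathcal C}$ only.*

*(a) Let $\mu\in\mathcal M$ not be an eigenvalue of $A^0$. Put $f^0=(\mu-A^0)^{-1}x$ and $f=(\mu-A^0-B_{\mathcal C})^{-1}x$. For every $L>0$,*
$$\mathbb P(f\text{ is defined and resonant},\ \|f_{\mathcal C}\|>L)\le C\|f^0_{\mathcal C}\|/L .$$

*(b) For every measurable $\varphi\ge0$,*
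$$\mathbb E\sum|\mu|\,\|v_{\mathcal C}\|^2\varphi(\mu)\le C\int_{\mathcal M}\varphi(\mu)\,d\mu .$$
*The sum is over the resonant members, with $\mu\in\mathcal M$, of any orthonormal eigenbasis of $A^0+B_{\mathcal C}$.*

*Proof.* Write $B_{\mathcal C}=B^>+B^{\le}$, where $B^>$ holds the entries of modulus above $T$. Since $\|B^\le\|\le CT\le|\mu|/4$, every resonant $f$ satisfies
$$\|B_{\mathcal C}f\|\le\tfrac32|\mu|\,\|f_{\mathcal C}\|,\qquad|f^\top B^>f|\ge\tfrac14|\mu|\,\|f_{\mathcal C}\|^2>0.\tag{7}$$

There are boundedly many possible supports for $B^>$, and the empty support allows no resonance. Fix a support and the values of $B^\le$. The law of the remaining entries is at most a constant times that of independent symmetric Pareto variables of index $\alpha$ and scale $T$.

Under the Pareto law, the smallest modulus $t$ is independent of $B_0=B^>/t$ and has density at most $C/t$. It therefore suffices to fix $B_0$, put $B_{\mathcal C}=B^\le+tB_0$, and integrate against $dt/t$.

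(a) We may assume that $f$ is defined for some $t$, and hence for all but finitely many. Let $h(t)=x^\top(f-f^0)$. The resolvent identity gives
$$h(t)=(f^0)^\top B_{\mathcal C}f,\qquad th'(t)=f^\top B^>f .$$
The function $h$ is a ratio of polynomials of degree at most $|\mathcal C|$. If it is constant, (7) excludes resonance. Otherwise it takes each value at most $|\mathcal C|$ times.

Consider the set of $t$ for which $f$ is resonant and $L<\|f_{\mathcal C}\|\le2L$. On this set, (7) gives
$$|h|\le3|\mu|L\|f^0_{\mathcal C}\|,\qquad t|h'|\ge|\mu|L^2/4 .$$
By the change of variables $t\mapsto h(t)$, the set has $dt/t$-measure at most $24|\mathcal C|\,\|f^0_{\mathcal C}\|/L$. Summing over $L,2L,4L,\dots$ proves (a).

(b) Let $\mu_i(t)$ be the analytic eigenvalues. Outside a discrete set of $t$, branches that meet at $t$ are identical. Differentiating the eigenvector equation then shows that every unit eigenvector for $\mu_i(t)$ has $v^\top B^>v=t\mu_i'(t)$.

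Extend $\varphi$ by zero outside $\mathcal M$. By (7), the sum in (b) is at most $4t\sum_i|\mu_i'(t)|\varphi(\mu_i(t))$.

For all but finitely many $\mu$, the determinant of $\mu-A^0-B^\le-tB_0$ is a non-zero polynomial in $t$ of degree at most $|\mathcal C|$. So at most $|\mathcal C|$ pairs $(i,t)$ have $\mu_i(t)=\mu$. A change of variables bounds the integral against $dt/t$ by $4|\mathcal C|\int\varphi$. ∎

The next estimate is the main step of the proof.

**Proposition 5.** *Summing over an orthonormal eigenbasis of $A$,*
$$\sum_{v:\ \mu\in\mathcal M}\|X^\top v\|\,\|v_W\|_1\lesssim mn^{\varepsilon/4}.$$

*Proof.* Expectations are conditional on $\mathcal F$, so the blocks $B_{\mathcal C}$ are independent. Put $s=1-\varepsilon/4$.

*Step 1: resolvents.* For $a\le d$, let $f^{\mathcal D,a}(\mu)=(\mu-A^{\mathcal D})^{-1}Xe_a$. Define
$$\Psi=\max_{\mathcal D,\ a,\ j\in W}\ \mathbb E\int_{\mathcal M}|f_j^{\mathcal D,a}(\mu)|^s\,d\mu ,$$
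which is finite by (2). The vector $f=f^{\mathcal D,a}$ solves the equation of Proposition 3 with $w=e_a+JX^\top f$. The columns of $X$ have norm $O(\sqrt n)$, so (2) gives
$$\int_{\mathcal M}\|w\|^s\,d\mu\lesssim n.$$

Fix a cluster $\mathcal C$. If $\mathcal C\in\mathcal D$, or if $f$ is not resonant on $\mathcal C$, then $\|f_{\mathcal C}\|\le2\|((\mu-B^{\mathcal D})f)_{\mathcal C}\|/|\mu|$. In either case (6) gives
$$\|f_{\mathcal C}\|^s\lesssim n^{-s}\Big(\|w\|^s+\sum_{j\in\mathcal C}\sum_{l\in W}\Xi_{jl}^s|f_l|^s\Big).\tag{8}$$

In the remaining case, apply Proposition 4(a) with $A^0=A^{\mathcal D\cup\{\mathcal C\}}$. Since $s<1$, it yields
$$\mathbb E\big[\|f_{\mathcal C}\|^s;\ f\text{ resonant}\big]\le C\,\mathbb E\big\|f_{\mathcal C}^{\mathcal D\cup\{\mathcal C\},a}\big\|^s .$$
The vector on the right satisfies (8), because its block on $\mathcal C$ has been removed.

Hölder's inequality gives $\sum_l\Xi_{jl}^s\lesssim n^{1-s}T^s$. Integrating over $\mu$, we obtain
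$$\Psi\lesssim n^{1-s}+n^{1-s-\varepsilon s}\,\Psi .$$
The last exponent is negative, so $\Psi\lesssim n^{1-s}=n^{\varepsilon/4}$.

*Step 2: eigenvectors.* Let $(\mu,v)$ be an eigenpair with $\mu\in\mathcal M$. Call $\mathcal C$ *active* for $v$ if $v$ is resonant on $\mathcal C$ and $\|v_{\mathcal C}\|>\|w\|/n$. By (1), we may apply (6) on the non-resonant clusters. This gives
$$\|v_W\|_1\lesssim\frac mn\|w\|+\frac Tn\|v_W\|_1+\sum_{\mathcal C\text{ active}}\|v_{\mathcal C}\| .\tag{9}$$
The middle term can be absorbed on the left.

Define
$$\varphi_{\mathcal C}(\mu)=\min\Big\{1,\sum_a\|f_{\mathcal C}^{\{\mathcal C\},a}(\mu)\|\Big\},$$
with value $1$ at the eigenvalues of $A^{\{\mathcal C\}}$. This function does not depend on $B_{\mathcal C}$. Away from those eigenvalues, $v=(\mu-A^{\{\mathcal C\}})^{-1}B_{\mathcal C}v$, and so
$$(X^\top v)_a=f^{\{\mathcal C\},a}(\mu)^\top B_{\mathcal C}v .$$
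For an active cluster, combine this with (7) and with $\|w\|<n\|v_{\mathcal C}\|$. The result is
$$\|w\|\,\|v_{\mathcal C}\|\lesssim|\mu|\,\|v_{\mathcal C}\|^2\varphi_{\mathcal C}(\mu).$$

Multiply (9) by $\|w\|$ and sum over $v$. Use $\sum_v\|w\|^2\le\|X\|_F^2\le Cn$, Proposition 4(b), and $\min(1,x)\le x^s$. We get
$$\mathbb E\sum_v\|w\|\,\|v_W\|_1\lesssim m+\sum_{\mathcal C}\mathbb E\int_{\mathcal M}\varphi_{\mathcal C}\,d\mu\lesssim m+m\Psi .$$
Step 1 and Markov's inequality complete the proof. ∎

### A.3 Flat eigenvectors

For fixed $a\ge0$, call an eigenpair *$a$-flat* if
$$|\mu|\ge n/\log n\qquad\text{and}\qquad\|v_W\|_1\le\delta\|w\|\log^an .$$
Such a pair has $w\ne0$, since otherwise (5) would give $v=0$. Put $k=w/\|w\|$ and $y=\mu v/\|w\|$.

**Proposition 6.** *Uniformly over $a$-flat eigenpairs, $|\mu|\asymp n$ and the following hold.*

*(a) $\Delta_nk=(\mu/n)Jk+\tilde O(\delta)$.*

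*(b) $\|y-\{X+Y(X^\top X)^{-1}J\}k\|_1\lesssim n\delta$.*

*(c) $\kappa(v)\lesssim\delta$ and $\|\bar y-Xk\|=o_{\mathbb P}(\sqrt n)$. For two such pairs, $\bar y^\top\bar y'/n=k^\top\Delta_nk'+\tilde O(\delta)$.*

*Conversely, for each $a$ there is $a'$ such that, w.h.p., every eigenpair with $|\mu|\ge n/\log n$ and $\kappa(v)\le\delta\log^an$ is $a'$-flat.*

*Proof.* By (5), every eigenpair with $|\mu|\ge n/\log n$ satisfies
$$\|v_U\|_1\lesssim\frac n{|\mu|}\big(\|w\|+\|v_W\|_1\big).\tag{10}$$
Since $\|w\|\le C\|v\|_1$, flatness forces $|\mu|\lesssim n$. Hence $\|y_W\|_1\lesssim n\delta$.

Insert the identity $\mu G=I+N_{UU}/\mu+GN_{UU}^2/\mu$ into (5). Propositions 2 and 3 then give
$$y=Xk+Yk/\mu+r,\qquad\|r\|_1\lesssim m+n\delta\lesssim n\delta .\tag{11}$$
Multiply (11) by $X^\top$, and use $X^\top y=\mu Jk$ and $\|X^\top Y\|\lesssim nm$. This proves (a), and therefore $|\mu|\asymp n$. Part (a) also gives $k/\mu=(X^\top X)^{-1}Jk+\tilde O(\delta/n)$, which turns (11) into (b).

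We have $\|y\|_1=\|Xk\|_1+o_{\mathbb P}(n)\asymp n$, so $y$ is clipped at a level of order $\log n$. The entries of $Xk+Yk/\mu$ are bounded and lie below that level. Clipping is 1-Lipschitz, so
$$\bar y=Xk+Yk/\mu+\bar r,\qquad|\bar r_i|\le|r_i|,\qquad\|\bar r\|_\infty\lesssim1 .$$
All of (c) now follows from (11) and the bounds on $\|Y\|_F$ and $\|X^\top Y\|$.

For the converse,
$$\|v_W\|_1\le\{\kappa(v)+|W|(\log n)/n\}\,\|v\|_1\lesssim\delta\|v\|_1 .$$
By (10), $\|v\|_1\lesssim\|w\|+\|v_W\|_1$. Since $\delta$ is a negative power of $n$, it follows that $\|v_W\|_1\lesssim\delta\|w\|$. ∎

**Proposition 7.** *There is a fixed $a$ such that, w.h.p., Definition 2 keeps $d$ eigenvectors and all of them are $a$-flat.*

*Proof.* Let $\mathcal G$ be the set of $0$-flat vectors in the orthonormal eigenbasis. We first show that
$$\sum_{v\notin\mathcal G}\|X^\top v\|^2=o_{\mathbb P}(n).\tag{12}$$
By Proposition 5, the terms with $\mu\in\mathcal M$ contribute $\lesssim mn^{\varepsilon/4}/\delta=n^{1-3\varepsilon/4}$. For the other terms, Proposition 2(d) gives
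$$\sum_v\|(\mu/n-\Theta)\tilde X^\top v\|^2=o_{\mathbb P}(n).$$
Outside $\mathcal M$, the number $\mu/n$ is bounded away from every $\theta_j$. Together with $\|X-\tilde X\|_F^2=o_{\mathbb P}(n)$, this proves (12).

By Proposition 6, some initial segment of the list contains $\mathcal G$ and consists of $a$-flat vectors, for a fixed $a$. Suppose that fewer than $d$ vectors are kept from this segment. Choose a unit vector $u$ in the column space of $X$ that is orthogonal to their vectors $Xk$.

The kept clipped vectors have unit length and Gram determinant at least $(4d)^{-d}$. By Proposition 6(c), the projection of $u$ on their span is therefore $o_{\mathbb P}(1)$.

Let $\Pi$ project on the column space of $X$. By (12), $\sum_{\mathcal G}(u^\top v)^2=1-o_{\mathbb P}(1)$, while $\sum_{\mathcal G}\|\Pi v\|^2\le d$. So some $v\in\mathcal G$ has
$$|u^\top\Pi v|\ge(d^{-1/2}-o_{\mathbb P}(1))\,\|\Pi v\| .$$
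The vector $\Pi v$ is a multiple of $X\Delta_n^{-1}Jk$. By Proposition 6(a) and (c), its direction agrees with that of $\pm\bar v$ up to $o_{\mathbb P}(1)$. Hence $\bar v/\|\bar v\|$ has distance at least $d^{-1/2}-o_{\mathbb P}(1)$ from the span of the kept clipped vectors. It would then have been kept, and so would lie in that span, a contradiction. ∎

### A.4 Proof of Theorem 1

**Part (i).** Split each off-diagonal entry of $E$ at modulus $n^{1/4}$, and centre both parts given the $Z_i$. Bernstein's inequality bounds the norm of the small part by $O_{\mathbb P}(\sqrt{n\log n})$. By dominated convergence, the large part has expected squared Frobenius norm $o(n^2)$. Thus $\|E\|=o_{\mathbb P}(n)$. Second moments give $\|EX\|=O_{\mathbb P}(n)$ and $\|X^\top EX\|=O_{\mathbb P}(n)$.

By Weyl's inequality, the $d$ leading unit eigenvectors have $|\mu|\asymp n$. For each of them, put $g=v-Xw/\mu$. Equation (1) gives
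$$\mu g=EXw/\mu+Eg,\tag{13}$$
so $\|g\|=O_{\mathbb P}(n^{-1/2})$ and $\|v\|_\infty=O_{\mathbb P}(n^{-1/2})$. Since $\|v\|_1\ge1/\|v\|_\infty$, w.h.p. these vectors are not clipped. They then head the list, and $\hat X=X_A$.

The same bounds give $V^\top EV=O_{\mathbb P}(1)$. Since $V^\top PV=\Lambda-V^\top EV$, the matrix (3) satisfies $K^\top JK=\operatorname{sgn}\Lambda+O_{\mathbb P}(1/n)$. Proposition 1 gives $KQ_n=I+O_{\mathbb P}(1/n)$.

The columns of $X_A-XK$ are the vectors $|\mu|^{1/2}g$. By (13),
$$\|X_A-XK\|_{2\to\infty}=O_{\mathbb P}\big(\{\|EX\|_{2\to\infty}+\|E\|_{2\to\infty}\}/n\big).$$
The Fuk–Nagaev inequality and a union bound give $\|EX\|_{2\to\infty}=O_{\mathbb P}(\sqrt{n\log n}+n^{2/r})$. Apply the von Bahr–Esseen inequality with exponent $r/2$ to the centred squares in each row of $E$. A union bound then gives $\|E\|_{2\to\infty}^2=O_{\mathbb P}(n+n^{4/r})$. This proves (i).

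**Part (ii).** By Proposition 7, Proposition 6 applies to the kept vectors. Put
$$K_0=\sqrt n\,JX^\top V\Lambda^{-1},\qquad\Gamma=\bar V^\top\bar V,\qquad L=\Lambda/n .$$
The columns of $K_0$ are $\pm\sqrt n\,k/\|\bar y\|$. The matrices $K_0$, $\Gamma^{\pm1}$ and $L^{\pm1}$ are bounded w.h.p. Proposition 6 gives
$$\Delta_nK_0=JK_0L+\tilde O(\delta),\qquad\Gamma=K_0^\top\Delta_nK_0+\tilde O(\delta).$$
Hence $K_0^\top JK_0=\Gamma L^{-1}+\tilde O(\delta)$.

The left side is symmetric, so $\Gamma$ commutes with $L^{-1}$ up to $\tilde O(\delta)$. The same holds for $\Gamma^{1/2}$. Indeed, in an eigenbasis of $\Gamma$, the entries of the two commutators differ by the factors $\sqrt{\gamma_i}+\sqrt{\gamma_j}$, where the $\gamma_i$ are the eigenvalues of $\Gamma$.

The matrix (3) equals $K_0\Gamma^{-1/2}|L|^{1/2}$, so $K^\top JK=\operatorname{sgn}\Lambda+\tilde O(\delta)$. Proposition 1 gives $KQ_n=I+\tilde O(\delta)$. Proposition 6(b) then yields
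$$\|\hat XQ_n-X-Y(X^\top X)^{-1}J\|_1\lesssim n\delta\le n^{2-\alpha+3\varepsilon}.$$
The rows of $Y(X^\top X)^{-1}J$ tend to zero uniformly, which bounds the number of rows with error above $t$. By Proposition 2(c), replacing $Y$ by $EX$ costs $\tilde O(m)$. Finally, $\varepsilon$ is arbitrarily small and $Q_n$ does not depend on it. ∎

### A.5 Proof of Theorem 2

Take $i=1$. Given $Z_1=z$, the vector $S=(EX)_1^\top$ is a bounded term plus the sum of the $n-1$ independent, identically distributed, centred vectors $E_{1j}X_j$.

**Part (i).** The estimates in the proof of Theorem 1(i) also hold given $Z_1=z$. Let $L=\{2,\dots,n\}$. By (1),
$$(\mu-E_{LL})g_L=E_{LL}X_Lw/\mu+E_{L1}v_1 .$$
Since $\|E_{1L}\|^2=O_{\mathbb P}(n)$ and $v_1,g_1=O_{\mathbb P}(n^{-1/2})$, we obtain
$$(Eg)_1=\sum_{\ell\ge1}\mu^{-\ell-1}E_{1L}E_{LL}^\ell X_Lw+O_{\mathbb P}(n^{-1/2}).$$
Given the $Z_j$ and $E_{LL}$, the vector $E_{1L}E_{LL}^\ell X_L$ has $L^2$ norm at most $C\|E_{LL}\|^{\ell-1}\|E_{LL}X_L\|_F$. We also have $\|E_{LL}X_L\|_F=O_{\mathbb P}(n)$, $|\mu|\ge cn$ and $\|w\|\le C\sqrt n$. So the series is $O_{\mathbb P}(n^{-1/2})$.

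Next, $Jw=X^\top Xw/\mu+X^\top g$ gives $w/\mu=(X^\top X)^{-1}Jw+O_{\mathbb P}(1/n)$. Substituting both estimates into (13) gives
$$D_1=n^{-1}J\Delta_n^{-1}S+O_{\mathbb P}(1/n).$$
The classical central limit theorem proves (i).

**Parts (ii) and (iii).** Definition 2 and formula (3) are equivariant in law under relabelling of the nodes. The rows of $R$ are therefore exchangeable. By Theorem 1(ii), the fraction of these rows with norm above $n^{1-\alpha+2\varepsilon}$ tends to zero in probability. Its expectation is the probability that row 1 is among them. Hence, w.h.p.,
$$\|D_1-n^{-1}J\Delta_n^{-1}S\|\le n^{1-\alpha+2\varepsilon}.$$
This remains true given $Z_1\in\mathcal A$. For small $\varepsilon$ the bound is $o(n^{1/\alpha-1})$, because $\alpha+1/\alpha>2$. It is $o(n^{-1/2})$ when $\alpha>3/2$.

Part (iii) follows from the classical central limit theorem given $Z_1=z$, integrated over $z\in\mathcal A$.

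For part (ii), fix $u\in\mathbb R^d$. By (4) and dominated convergence,
$$t^\alpha\,\mathbb P(\pm E_{12}\,u^\top X_2>t\mid Z_1=z)\to b_\pm=\mathbb E\big\{c_\pm(z,Z)(u^\top\phi(Z))_+^\alpha+c_\mp(z,Z)(u^\top\phi(Z))_-^\alpha\big\}.$$
The stable limit theorem for centred summands (Feller, 1971, Section XVII.5) shows that
$$\mathbb E\{\exp(\mathrm i\,n^{-1/\alpha}u^\top S)\mid Z_1=z\}\to\exp\{b_+\psi(1)+b_-\psi(-1)\}.$$
Since $\psi(\pm a)=a^\alpha\psi(\pm1)$ for $a\ge0$, the limit is $\mathbb E\,e^{\mathrm iu^\top\xi_z}$. Integrating over $z\in\mathcal A$ and using $\Delta_n\to\Delta$ proves (ii). ∎

## B Proof of Theorem 3

We keep the notation of Section A.1. The rows in $U$ of the eigenvector equation show that every eigenpair with $\|v\|=1$ satisfies
$$|\mu|\,\|v_U\|\le C\sqrt n\,\|w\|+\|N\| .\tag{14}$$

**Part (i).** The number of entries of $E$ above $n\log n$ tends to infinity in probability. Clusters have bounded size, so w.h.p. at least $d$ blocks of $B$ have norm above $n\log n$. Since $\|A-B\|\le Cn$, the $d$ leading eigenvalues of $A$ satisfy $|\mu|/n\to\infty$. By (14), $|\mu|\,\|v_U\|^2\le Cn^2/|\mu|=o_{\mathbb P}(n)$, so $X_A$ collapses.

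**Part (ii).** By (14), the claim about collapse follows from the claim about $\|X^\top v\|$, which we now prove.

Decrease $\varepsilon$ so that $6\varepsilon<(2-\alpha)(1-1/\alpha)$ and $\varepsilon<3-2\alpha$. Put
$$m_0=n^{2-\alpha},\qquad T_1=n^{1/\alpha+\varepsilon},\qquad\rho=m_0n^{-2\varepsilon},\qquad\eta=m_0n^{-\varepsilon}.$$
Comparing exponents gives $\rho\le T_1=o(n)$ and
$$mT_1^{2-\alpha}=o(\rho^2),\qquad m_0=o(\rho^\alpha),\qquad T_1(T_1+\sqrt{nm_0})/n\le2\rho .\tag{15}$$

*Reduction.* Fix $b>0$, and suppose that a unit eigenvector has $\|w\|\ge b\sqrt n$. By Proposition 2(d), $\mu/n$ is within $o_{\mathbb P}(1)$ of an eigenvalue $\theta$ of $\Theta$, and $w/\|w\|$ is within $o_{\mathbb P}(1)$ of its eigenspace. By compactness, it suffices to fix $\theta$ and a unit vector $h$ with $\Theta h=\theta h$, and to exclude directions $w/\|w\|$ in some fixed neighbourhood of $h$.

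Let $\tau=\operatorname{sgn}\theta$. We claim that $(X_1+\tau X_2)^\top h$ is not almost surely zero. Otherwise $X_1^\top h$ would be a constant $c_1$, which is non-zero because $\Delta$ is invertible, and $\tau$ would be $-1$. Then $\mathbb EX_1=\Delta h/c_1$ and $\mathbb EA_{12}=-\theta^2/c_1^2<0$, contradicting non-negativity. Choose $b_h>0$ such that $|(X_1+\tau X_2)^\top h|>b_h$ with positive probability.

*Candidate edges.* Call $\{j,k\}$ a *candidate* if

- $|(X_j+\tau X_k)^\top h|>b_h$;
- $E_{jk}$ lies in $\mathcal I=(n|\theta|/2,\,2n|\theta|]$;
- all other entries in rows $j$ and $k$ of $E$ have modulus at most $T_1$.

Candidates are disjoint. W.h.p. the number of pairs meeting the first two conditions has order $m_0$. The expected number of these that fail the third is $O(m_0nT_1^{-\alpha})=o(m_0)$. So w.h.p. the number of candidates has order $m_0$.

Let $S$ be the set of their endpoints and $L$ its complement. Let $E^\circ$ be $E$ with the candidate entries set to zero. Let $\Pi$ be the spectral projection of $A_{LL}$ on its eigenvalues of modulus at least $n|\theta|/4$. Since $P+B$ has rank at most $Cm$ and $\|N\|=o_{\mathbb P}(n)$, the rank of $\Pi$ is at most $Cm$ w.h.p.

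Condition on the $Z_i$, and for each entry of $E$ on whether it lies in $[-T_1,T_1]$, in $\mathcal I$, or in neither. This determines $S$ and leaves the entries independent. Condition also on $A_{LL}$. The columns $E_{Lj}$ for $j\in S$ are then independent, and (4) gives
$$\mathbb E\,E_{Lj}E_{Lj}^\top\preceq C(T_1^{2-\alpha}+nT_1^{2-2\alpha})I\preceq CT_1^{2-\alpha}I .$$

*Test edges.* Call $j\in S$ *quiet* if $\|\Pi E_{Lj}\|\le\rho$ and $|E^\circ_{jl}|\le\rho$ for all $l\in S$. The probability that $j$ is not quiet is at most
$$CmT_1^{2-\alpha}/\rho^2+Cm_0\rho^{-\alpha}=o(1),$$
by (15). So w.h.p. at least $cm_0$ candidates have two quiet endpoints. Call them *test edges*, and let $S'$ be the set of their endpoints. Three norm bounds hold.

- We have $\|E_{S'L}\Pi\|\lesssim\rho$. To see this, apply Bernstein's inequality to the matrices $\Pi E_{Lj}E_{Lj}^\top\Pi\,1_{\{\|\Pi E_{Lj}\|\le\rho\}}$, $j\in S$, after centring. Each has norm at most $\rho^2$, and so does the sum of their means.
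- We have $\|E^\circ_{S'S}\|\lesssim\rho$. This is a submatrix of $E_{SS}$ with entries of modulus above $\rho$ deleted, and (N) applies conditionally.
- We have $\|E_{LS}\|\lesssim T_1$. This is a submatrix of $E$ with entries of modulus above $T_1$ deleted, and (N) applies.

For an eigenpair with $|\mu|\ge n|\theta|/2$, the equation $(\mu-A_{LL})v_L=A_{LS}v_S$ gives
$$\|(I-\Pi)v_L\|\lesssim(T_1+\sqrt{nm_0})/n.$$
With the three bounds and (15), this shows that $\|(E^\circ v)_{S'}\|\lesssim\rho$. In particular, w.h.p., $\|(E^\circ v)_{S'}\|\le\eta$ for all such eigenpairs.

*The contradiction.* The set of test edges does not depend on the values of the candidate entries. Given everything else, those values are independent, with densities at least $c/n$ on $\mathcal I$. Partition $\mathcal I$ into intervals with lengths in $[\eta/2,\eta]$. The quantity $\eta m_0/n=n^{3-2\alpha-\varepsilon}$ is a positive power of $n$. By Bernstein's inequality and a union bound, w.h.p. every interval contains at least $c\eta m_0/n$ test values.

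For a test edge $\{j,k\}$, rows $j$ and $k$ of (1) give
$$(X_j+\tau X_k)^\top w=(\mu-\tau E_{jk})(v_j+\tau v_k)-(E^\circ v)_j-\tau(E^\circ v)_k .$$
Square this and sum over the test edges whose values lie in the interval containing $|\mu|$. The edges are disjoint and $\|v\|=1$, so the right side contributes at most $8\eta^2$.

If $\|w\|\ge b\sqrt n$ and $w/\|w\|$ is within $b_h/(4\sup\|\phi\|)$ of $h$, each term on the left is at least $b^2b_h^2n/4$. It follows that $c\eta m_0\le8\eta^2$. This is false for large $n$, because $\eta=m_0n^{-\varepsilon}$. ∎
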